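\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\swap}{\mathrm{SWAP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lds}{lds}

\title{A Short Proof of the Optimal Rate for\\
Quantum State Certification with Limited Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum state certification asks whether an unknown $d$-dimensional state $\rho$
equals a known state $\sigma$ or is $\eps$-far from it. Wadhwa and Chen showed that
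$\tilde{\bigo}(\max\{d^2/\sqrt t,\,d\}/\eps^2)$ copies suffice when the measurements
are fixed and act on at most $t$ copies each. They also showed that, for
$\eps\le\bigo(d^{-2}t^{-3/2})$, this is optimal up to logarithms even with private
randomness. Their proof relies on Schur--Weyl duality, random purification, estimates
for random Young diagrams, and eigenvalue bucketing.

We give a short, self-contained proof of both bounds that uses none of these tools. For
the upper bound, we conjugate a state estimate by $(\sigma+I/d)^{-1/4}$, after which one
variance calculation handles every $\sigma$. For the lower bound, we replace the
representation theory by two squares of sums involving swap operators. The proof also
removes the logarithmic factors and extends the lower bound to
$\eps\le d^{-3/2}t^{-1/2}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Before relying on a source of quantum states, one would like to check that it prepares
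the intended state. In \emph{quantum state certification}, a tester knows a
$d$-dimensional state $\sigma$, receives copies of a state $\rho$, and must tell
$\rho=\sigma$ from $\|\rho-\sigma\|_1\ge\eps$. The cost is $\Theta(d/\eps^2)$ copies if
all of them can be measured together \cite{OW15,BOW19}. It rises to $\Theta(d^2/\eps^2)$
if they are measured one at a time according to a fixed schedule \cite{Yu21,LA24}.

Wadhwa and Chen \cite{WC26} found the tradeoff between these extremes. At high
precision, measuring $t$ copies at a time saves a factor of about $\sqrt t$, until the
unrestricted rate is reached at $t=d^2$. In both directions of their proof, the factor
$\sqrt t$ comes from the shape of a random Young diagram. Their tester also splits the
spectrum of $\sigma$ into buckets and runs a test for each bucket and each pair of
buckets. This leads to the question we address:
\begin{center}
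\emph{Does the tradeoff have a direct proof from linear algebra and elementary
probability?}
\end{center}

\subsection{Our results}

We give such a proof of the main theorem of \cite{WC26}, in a slightly stronger form.
The measurement models are recalled in Section~\ref{sec:prelim}. Throughout, we write
\[
  \kappa=\max\Bigl\{\frac{d^2}{\sqrt t},\,d\Bigr\}.
\]

\begin{theorem}[Fixed and private measurements]\label{thm:main}
Let $d\ge2$, $t\ge1$ and $\eps>0$. Every $d$-dimensional state can be $\eps$-certified
with fixed $t$-copy measurements on $\bigo(\kappa/\eps^2)$ copies. Conversely, if
$d\ge64$ and $\eps\le d^{-3/2}t^{-1/2}$, then $\eps$-certifying $I/d$ with private
$t$-copy measurements takes $\Omega(\kappa/\eps^2)$ copies.
\end{theorem}

Theorem~1.1 of \cite{WC26} has additional polylogarithmic factors in the upper bound,
and its lower bound assumes $\eps\le Cd^{-2}t^{-3/2}$ for a constant $C$. Our range
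contains that one as soon as $d\ge C^2$. Since the hard hypothesis is $I/d$, the
mixedness testing theorem of \cite{WC26} follows as well.

The proof is complete as written, including the construction of the state estimator and
the $\Omega(d/\eps^2)$ term. Citations in the proofs are for attribution only.

\subsection{Technical overview}

\subsubsection{Upper bounds for state certification}

\paragraph{Testing via estimation:}
We keep the plan of \cite{WC26}, which is to compute an unbiased estimate $\hat\rho$
from each block of $t$ copies and take inner products of independent estimates. They use
the estimator of \cite{PSTW25}, which is built from the Schur transform and the random
purification channel. We use a Gaussian version, in the spirit of \cite{NZ26}. One change
of variables gives its moment generating function, and the factor $\sqrt t$ comes from a
union bound over decreasing subsequences of a random word.

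\paragraph{One conjugation in place of bucketing:}
The noise in $\hat\rho$ is largest in the directions where $\rho$ is large, so the plain
Hilbert--Schmidt statistic loses a polynomial factor when $\sigma$ is far from flat. This
is the reason for bucketing in \cite{WC26}. We instead estimate
$\|S(\rho-\sigma)S\|_2^2$, where $S=(\sigma+I/d)^{-1/4}$. This quantity is at least
$\|\rho-\sigma\|_1^2/2$, with no loss in the dimension. Moreover, the covariance of
$S\hat\rho S$ is controlled by a map of the form $V\mapsto PVQ$, whose Hilbert--Schmidt
norm is just $\|P\|_2\|Q\|_2$. Chebyshev's inequality then finishes the proof.

\subsubsection{Lower bounds}

\paragraph{Passing to the third moment:}
As in \cite{LA24,WC26}, we perturb $I/d$ in the directions to which the measurements are
least sensitive, and we linearize the likelihood ratio. The total sensitivity of a
measurement is the average of $\tr G^2$, where $G$ is the sum of the $t$ marginals of a
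normalized POVM element. In \cite{WC26} this is bounded using Schur-refined measurements,
Young symmetrizers, and the estimate of \cite{OW17} for the first row of a random Young
diagram. We observe that $\tr G^3$ is easier to handle. Expanding two squares bounds it
by an \emph{affine} function of the POVM element, and the average of such a function is
the same for every POVM.

\paragraph{A Gaussian hard instance:}
We take the perturbation to be Gaussian. A fourth moment then shows that it is large in
trace norm, so we need no operator norm concentration. The Gaussian moment generating
function bounds the $\chi^2$-divergence, and the same calculation covers $t\ge d^2$
without appeal to \cite{OW15}.

\subsection{Discussion}

We treat only the main theorem of \cite{WC26}. We do not reprove their
instance-dependent upper bound, their purity estimation bound, or their lower bound for
shared randomness. Two of their questions also remain.

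\paragraph{What happens at lower precision?}
Batching the tester of \cite{BOW19} uses $\bigo(d^2/(t\eps^4)+d/\eps^2)$ copies
\cite[Appendix~A]{WC26}. For $t\ll d^2$, the lower bound therefore cannot extend to
$\eps\gg t^{-1/4}$. Our result leaves open the range between $d^{-3/2}t^{-1/2}$ and
$t^{-1/4}$.

\paragraph{Must $\sigma$ be known?}
Algorithm~\ref{alg:weighted} uses $\sigma$ only in classical post-processing. To obtain a
closeness tester from it, one would need to learn a suitable weight $S$ from copies of
$\sigma$.

\subsection{Related work}

\paragraph{Quantum state certification:}
The closest work is \cite{WC26}, which contains the only earlier proof of the tradeoff
that we know. Its bucketing reduction comes from \cite{CLO22,OW26}. Weighting by a
regularized hypothesis goes back to B\u{a}descu, O'Donnell and Wright \cite{BOW19}, who
estimate the Bures $\chi^2$-divergence with a fully entangled measurement. Our weight
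gives a different member of the family of quantum $\chi^2$-divergences of \cite{TKR10},
chosen because it factorizes. In the lower bound, the adversarial choice of subspace is
due to Liu and Acharya \cite{LA24}, the linearization follows \cite{CLL24,WC26}, and the
second moment calculation is the Ingster--Suslina method \cite{IS03}. Conditioned
Gaussian perturbations were used for certification in \cite{CHLL22}.

\paragraph{Quantum state tomography:}
Unbiased estimators with the variance we need were constructed in \cite{PSW25,PSTW25}.
The latter paper also relates its construction to a pretty good measurement, and it
introduces the idea of first measuring the smallest usable rank. Nayak and Zhou
\cite{NZ26} gave a Gaussian joint measurement with an unbiased estimate and an explicit
second moment identity, analyzed without explicit representation theory. We therefore
claim no novelty for the estimator of Section~\ref{sec:estimator} or its guarantee. We
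include a short derivation so that no part of the difficulty is left to a citation.

\paragraph{Fisher information of $t$-copy measurements:}
Bounds of the form in Lemma~\ref{lem:fisher} are proved through Schur--Weyl duality in
\cite{CLL24,WC26,KLMR26}. Nayak and Zhou \cite{NZ26} prove a related bound for rotations
of a low-rank state, using operator roots of sums of symmetric projectors on about
$\sqrt t$ registers. To our knowledge, the proof through the third moment is new.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:estimator} constructs the
estimator. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of
Theorem~\ref{thm:main}. The lower bound can be read independently of the upper bound.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_p$ for the Schatten $p$-norm and $\V$ for variance. The Hermitian
$d\times d$ matrices form a real space of dimension $d^2$ with inner product $\tr(AB)$.
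On a tensor power of $\C^d$, the operator $A_k$ applies $A$ to register $k$, and
$\swap_{k,l}$ exchanges registers $k$ and $l$. We use the textbook facts that
$0\preceq A\preceq B$ implies $\|A\|_2\le\|B\|_2$, and that the symmetric tensors in
$(\C^d)^{\otimes j}$ are spanned by the powers $v^{\otimes j}$.

\begin{definition}[Certification]
A tester \emph{$\eps$-certifies} $\sigma$ if it accepts with probability at least $.99$
when $\rho=\sigma$, and rejects with probability at least $.99$ whenever
$\|\rho-\sigma\|_1\ge\eps$.
\end{definition}

The task is trivial for $\eps>2$, so we assume $\eps\le2$.

\begin{definition}[$t$-copy measurements]
A tester with \emph{$t$-copy measurements} applies POVMs
$\mathcal M_1,\dots,\mathcal M_n$ to disjoint blocks of $t_1,\dots,t_n\le t$ copies, and
so uses $\sum_it_i$ copies. The measurements are \emph{fixed} if they are chosen
deterministically in advance. They are \emph{private} if each $\mathcal M_i$ is chosen
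using its own independent random seed. The final decision may depend on all outcomes and
seeds.
\end{definition}

As in \cite{WC26}, a POVM may have a continuous set of outcomes.

\section{Estimators for quantum states}\label{sec:estimator}

This section proves the only fact about tomography that we need.

\begin{theorem}[cf.\ \cite{PSW25,PSTW25,NZ26}]\label{thm:estimator}
There is a POVM on $(\C^d)^{\otimes t}$ with a Hermitian output $\hat\rho$ such that, on
every input $\rho^{\otimes t}$ and for every Hermitian $A$,
\[
  \E\hat\rho=\rho
  \qquad\text{and}\qquad
  \V[\tr(A\hat\rho)]\le\frac2t\tr(\tilde\rho A^2),
  \qquad\text{where }\tilde\rho=\rho+\frac{3}{\sqrt t}I.
\]
\end{theorem}

\subsection{A Gaussian POVM}

For $r\in[t]$, let $F\in\C^{d\times r}$ have density $\pi^{-dr}e^{-\tr FF^\dagger}$, let
$\nu_r$ be the law of $W=FF^\dagger$, and put
\[
  Z_r=\int W^{\otimes t}\,\nu_r(\mathrm dW).
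\]
A vector lies in $\ker Z_r$ exactly when $(F^\dagger)^{\otimes t}$ annihilates it for
almost all $F$, and hence for all $F$. So the range of $Z_r$ is
\[
  \mathcal V_r=\operatorname{span}\{v_1\otimes\dots\otimes v_t:
  \text{the $v_k$ take at most $r$ distinct values}\}.
\]
These spaces increase with $r$, and $\mathcal V_t$ is the whole space. Let $\Pi_r$
project onto $\mathcal V_r$, and set $\Pi_0=0$. The projectors $D_r=\Pi_r-\Pi_{r-1}$ then
sum to $I$.

By unitary invariance of $\nu_r$, the operator $Z_r$ commutes with $(e^{zH})^{\otimes t}$
for Hermitian $H$ and imaginary $z$. The commutator is entire in $z$, so it also vanishes
for real $z$. By continuity, $Z_r$ commutes with $B^{\otimes t}$ for every $B\succeq0$,
and by averaging it commutes with every $Z_{r'}$. The same is true of $\Pi_r$ and of the
pseudoinverse $Z_r^+$, since both are functions of $Z_r$.

\begin{definition}[Gaussian POVM]
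The POVM has outcomes $(r,W)$, with $r\in[t]$, and elements
\[
  D_r\,Z_r^+\,W^{\otimes t}\,\nu_r(\mathrm dW).
\]
On observing $(R,W)$, we output $\hat\rho=(W-RI)/t$.
\end{definition}

Each element is a product of commuting positive semidefinite operators, and integrating
over $W$ gives $D_r$. So this is a POVM, and $\Pr[R\le r]=\tr(\Pi_r\rho^{\otimes t})$.

\subsection{Moments of the estimator}

\begin{lemma}\label{lem:moments}
For Hermitian $A$, the random variable $Y=\tr(A(W-RI))$ satisfies
\[
  \E Y=t\tr(\rho A),\qquad
  \V[Y]=2t\tr(\rho A^2)-t\tr(\rho A)^2+\E[R]\tr(A^2).
\]
\end{lemma}

\begin{lemma}\label{lem:rank}
For every state $\rho$, we have $\E R\le5\sqrt t$.
\end{lemma}

Since $\tr(A\hat\rho)=Y/t$, the two lemmas give Theorem~\ref{thm:estimator}.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
For small real $z$, let $B=(I-zA)^{-1}\succ0$. Multiplying the density of $F$ by
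$e^{z\tr(AW)}$ changes its exponent to $-\tr(F^\dagger B^{-1}F)$. The substitution
$F=B^{1/2}F'$ has Jacobian $(\det B)^r$, so
\[
  \int e^{z\tr(AW)}\,W^{\otimes t}\,\nu_r(\mathrm dW)
  =(\det B)^r\,(B^{1/2})^{\otimes t}Z_r(B^{1/2})^{\otimes t}
  =(\det B)^r\,Z_rB^{\otimes t}.
\]
As $D_rZ_r^+Z_r=D_r$, it follows that
\[
  \E e^{zY}=\sum_{r=1}^t\bigl(e^{-z\tr A}\det B\bigr)^r
  \tr\bigl(\rho^{\otimes t}D_rB^{\otimes t}\bigr).
\]
Now $e^{-z\tr A}\det B=1+\frac{z^2}2\tr(A^2)+\bigo(|z|^3)$ and $\sum_rD_r=I$. Therefore
\[
  \E e^{zY}=\tr(\rho B)^t+\frac{z^2}2\,\E[R]\tr(A^2)+\bigo(|z|^3).
\]
Substitute $\tr(\rho B)=1+z\tr(\rho A)+z^2\tr(\rho A^2)+\bigo(|z|^3)$ and compare
coefficients. This gives $\E Y=t\tr(\rho A)$ and
$\E Y^2=2t\tr(\rho A^2)+t(t-1)\tr(\rho A)^2+\E[R]\tr(A^2)$.
\end{proof}

The next proof establishes directly the one consequence of the RSK correspondence that is
needed here. It combines two classical arguments about monotone subsequences
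\cite{Mir71,Ham72}.

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Diagonalize $\rho=\sum_ip_i|i\rangle\langle i|$. Draw a word $w\in[d]^t$ with probability
$p(w)=\prod_kp_{w_k}$, and let $\lds(w)$ be the length of its longest strictly decreasing
subsequence. We first show that
\begin{equation}\label{eq:lds}
  \Pr[R\le r]\ge\Pr[\lds(w)\le r].
\end{equation}

Suppose $\lds(w)\le r$. Color each position by the length of the longest strictly
decreasing subsequence ending there. This uses at most $r$ colors, and $w$ is weakly
increasing on each color class. Let $\psi_w$ be the sum of $|w'\rangle$ over all words
$w'$ obtained by rearranging the letters of $w$ within classes. This vector is a product
of at most $r$ symmetric tensors, so it lies in $\mathcal V_r$. It is an eigenvector of
$\rho^{\otimes t}$ with eigenvalue $p(w)$. Its lexicographically first word is $w$, so
the vectors $\psi_w$ are linearly independent. The trace of $\rho^{\otimes t}$ on their
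span is thus $\Pr[\lds(w)\le r]$. This is at most $\tr(\Pi_r\rho^{\otimes t})$, which
proves \eqref{eq:lds}.

Any $k$ given positions carry a strictly decreasing sequence with probability at most
$1/k!$. So for $k\ge4\sqrt t$,
\[
  \Pr[R\ge k]\le\Pr[\lds(w)\ge k]\le\binom tk\frac1{k!}
  \le\Bigl(\frac{e^2t}{k^2}\Bigr)^k\le2^{-k}.
\]
Summing over all $k\ge1$ gives $\E R\le4\sqrt t+1\le5\sqrt t$.
\end{proof}

\section{State certification upper bounds}\label{sec:upper}

\begin{theorem}[Upper bound of Theorem~\ref{thm:main}]\label{thm:upper}
Every $d$-dimensional state $\sigma$ can be $\eps$-certified with fixed $t$-copy
measurements on $\bigo(\kappa/\eps^2)$ copies.
\end{theorem}

\subsection{A weighted Hilbert--Schmidt estimator}

Put
\[
  S=(\sigma+I/d)^{-1/4},\qquad \mu=\|S(\rho-\sigma)S\|_2.
\]
Since $\tr S^{-4}=2$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
  \|\rho-\sigma\|_1\le\|S^{-1}\|_4\cdot\mu\cdot\|S^{-1}\|_4=\sqrt2\,\mu.
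\end{equation}
It is therefore enough to estimate $\mu^2$.

\begin{algorithm}[H]
\caption{Estimating $\mu^2$, with an integer parameter $m\ge1$}\label{alg:weighted}
\begin{algorithmic}[1]
\State Set $n=\lceil m/t\rceil$. Apply the POVM of Theorem~\ref{thm:estimator} to $2n$
blocks of $t$ copies of $\rho$.
\State Let $\bar\rho_1$ and $\bar\rho_2$ be the averages of the first $n$ and the last
$n$ estimates.
\State \Return $T=\tr\bigl(S(\bar\rho_1-\sigma)S\cdot S(\bar\rho_2-\sigma)S\bigr)$.
\end{algorithmic}
\end{algorithm}

We run this algorithm when $t\le2m$. When $t>2m$, all $2m$ copies fit in one block, and
we measure the corresponding observable directly. Both cases have the same guarantee.

\begin{lemma}\label{lem:variance}
For every integer $m\ge1$, fixed $t$-copy measurements on at most $6m$ copies of $\rho$
yield a real random variable $T$ with
\[
  \E T=\mu^2,\qquad \V[T]\le2\mu^2v+v^2,
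  \qquad\text{where }v=\frac{2(d\mu+4\kappa)}m.
\]
\end{lemma}

We deduce the theorem before proving the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $m=\lceil C\kappa/\eps^2\rceil$ and accept if $T<\eps^2/4$. Let
$\theta=\max\{\mu^2,\eps^2/2\}$. If $\rho=\sigma$, then $\mu=0$. If
$\|\rho-\sigma\|_1\ge\eps$, then $\mu^2\ge\eps^2/2$ by \eqref{eq:holder}. In both cases a
wrong answer requires $|T-\mu^2|\ge\theta/2$.

We have $d\le\kappa$, $\eps^2\le2\theta$ and $\mu\eps^2\le2\mu\eps\le3\theta$. Hence
$v\le(2\mu+8)\eps^2/C\le22\theta/C$. By Chebyshev's inequality, the error probability is
at most $4(2\theta v+v^2)/\theta^2$, which is below $.01$ for $C=2\cdot10^4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:variance}}

\begin{proof}
Let $\{V_a\}$ be an orthonormal basis of the Hermitian matrices. It is also an
orthonormal basis of $\C^{d\times d}$. Define
\[
  B_a=SV_aS,\qquad u_a=\tr(B_a(\rho-\sigma)),\qquad
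  \Gamma_{ab}=\tr(\tilde\rho B_aB_b),
\]
so that $\|u\|=\mu$. Since $\Gamma_{ab}=\tr(V_a\cdot S^2\,V_b\,S\tilde\rho S)$, the
matrix $\Gamma$ represents the map $V\mapsto S^2\,V\,(S\tilde\rho S)$. In an eigenbasis
of $\sigma$ we see that $\|S^2\|_2^2\le d^2$ and $\|S\sigma S\|_2^2\le\tr\sigma=1$.
Writing $\tilde\rho=(\rho-\sigma)+\sigma+3I/\sqrt t$, we obtain
\begin{equation}\label{eq:gram}
  \|\Gamma\|_2=\|S^2\|_2\,\|S\tilde\rho S\|_2
  \le d\Bigl(\mu+1+\frac{3d}{\sqrt t}\Bigr)\le d\mu+4\kappa.
\end{equation}

\medskip\noindent\textbf{Case 1 ($t\le2m$):}
Run Algorithm~\ref{alg:weighted}, which uses $2nt\le2(m+t)\le6m$ copies. Its output is
$T=\sum_ax_ay_a$, where $x_a=\tr(B_a(\bar\rho_1-\sigma))$ and $y$ is an independent copy
of $x$. The vector $x$ has mean $u$. Let $\Sigma$ be its covariance matrix. We have
\begin{equation}\label{eq:expand}
  T-\mu^2=\sum_au_a(x_a-u_a)+\sum_au_a(y_a-u_a)+\sum_a(x_a-u_a)(y_a-u_a).
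\end{equation}
The three sums have mean zero and are uncorrelated. So $\E T=\mu^2$ and
\begin{equation}\label{eq:var}
  \V[T]=2u^\top\Sigma u+\sum_{a,b}\Sigma_{ab}^2\le2\mu^2\|\Sigma\|_2+\|\Sigma\|_2^2.
\end{equation}
Apply Theorem~\ref{thm:estimator} to real linear combinations of the $B_a$, and use
$nt\ge m$. This gives $0\preceq\Sigma\preceq\frac2m\operatorname{Re}\Gamma$, with the
real part taken entrywise. By \eqref{eq:gram}, $\|\Sigma\|_2\le v$.

\medskip\noindent\textbf{Case 2 ($t>2m$):}
Take $2m$ copies. Let $x_a$ now be the observable
$\frac1m\sum_{k=1}^m(B_a)_k-\tr(B_a\sigma)I$ on the first $m$ copies, and let $y_a$ be
the same observable on the last $m$. Measure $T=\sum_ax_ay_a$. Taking expectations in the
state $\rho^{\otimes2m}$, we have $\E x_a=u_a$ and
\[
  \Sigma_{ab}:=\E[(x_a-u_a)(x_b-u_b)]
  =\frac1m\bigl(\tr(\rho B_aB_b)-\tr(\rho B_a)\tr(\rho B_b)\bigr).
\]
This Hermitian matrix satisfies $0\preceq\Sigma\preceq\Gamma/m$, so again
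$\|\Sigma\|_2\le v$. Every $x_a$ commutes with every $y_b$, and expectations factor
across the two halves. Thus \eqref{eq:expand} and \eqref{eq:var} hold unchanged.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}[Lower bound of Theorem~\ref{thm:main}]\label{thm:lower}
Let $d\ge64$ and $0<\eps\le d^{-3/2}t^{-1/2}$. If a tester $\eps$-certifies $I/d$ with
private $t$-copy measurements on $N$ copies, then $N=\Omega(\kappa/\eps^2)$.
\end{theorem}

\subsection{Lower bound framework and useful lemmas}

Regard each private seed as part of the outcome of its measurement. The seeds are
independent, so this turns the tester into one with fixed POVMs
$\mathcal M_1,\dots,\mathcal M_n$, acting on $t_i\le t$ copies with $\sum_it_i=N$.

Let $q_i$ be the law of the $i$th outcome when $\rho=I/d$. We can write
$\mathcal M_i(\mathrm dx)=d^{t_i}\omega_i(x)\,q_i(\mathrm dx)$, where the state
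$\omega_i(x)$ is the POVM element normalized to trace one. For continuous outcomes, it is
a Radon--Nikodym derivative. Under $q_i$, then, $\omega_i$ is a random state with mean
$I/d^{t_i}$. On input $\rho=(I+A)/d$, the $i$th outcome has likelihood ratio
\begin{equation}\label{eq:ratio}
  1+\delta_i(A)=\tr\bigl(\omega_i\,(I+A)^{\otimes t_i}\bigr)
\end{equation}
with respect to $q_i$. In particular, $\delta_i(A)$ has mean zero under $q_i$.

For a state $\omega$ on $t$ registers, let $G(\omega)$ be the sum of its $t$
single-register marginals. Then $G(\omega)\succeq0$, its trace is $t$, and
\begin{equation}\label{eq:marginal}
  \sum_{k=1}^t\tr(\omega A_k)=\tr(G(\omega)A)\qquad\text{for all }A.
\end{equation}
The next lemma is the source of the factor $\sqrt t$.

\begin{lemma}\label{lem:fisher}
Let $t\le d^2$, and let $\omega$ be a random state on $(\C^d)^{\otimes t}$ with mean
$I/d^t$. Then $G=G(\omega)$ satisfies $\E\tr G^2\le2t^{3/2}$.
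\end{lemma}

\begin{proof}
First fix $\omega$. Add a register numbered $0$, and for $0\le k\le t$ let
\[
  J_k=\sum_{l\in[t]\setminus\{k\}}\swap_{k,l}.
\]
For distinct $k,l\in[t]$ we have $\swap_{0,l}\swap_{0,k}=\swap_{0,k}\swap_{k,l}$, and so
\[
  J_0^2=tI+\sum_{k=1}^t\swap_{0,k}\,J_k.
\]
Consider the positive functional $\varphi(M)=\tr((G\otimes\omega)M)$, with $G$ on
register $0$. The partial trace identity $\tr_0(A_0\swap_{0,k})=A_k$ and
\eqref{eq:marginal} show that
\[
  \varphi(G_0J_0)=\varphi(J_0G_0)=\sum_{k=1}^t\tr(\omega G_k^2)=\tr G^3=\varphi(G_0^2).
\]
Hence the inequality $\varphi((J_0-G_0)^2)\ge0$ reads
\[
  \tr G^3\le\varphi(J_0^2)=t^2+\sum_{k=1}^t\tr(\omega G_kJ_k).
\]
The last sum is real. Since $\tr(\omega(G_k-J_k)^2)\ge0$ for each $k$, the sum is at most
$\frac12\tr G^3+\frac12\sum_k\tr(\omega J_k^2)$. Rearranging gives
\begin{equation}\label{eq:cubic}
  \tr G^3\le2t^2+\sum_{k=1}^t\tr(\omega J_k^2).
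\end{equation}

Now average over $\omega$, which replaces $\omega$ by $I/d^t$ on the right. For $k\ge1$,
the operator $J_k^2$ is a sum of $t-1$ identities and $(t-1)(t-2)$ three-cycles, and a
three-cycle has trace $d^{t-2}$. Therefore
\[
  \E\tr G^3\le2t^2+t\Bigl(t+\frac{t^2}{d^2}\Bigr)\le4t^2.
\]
By Cauchy--Schwarz, $\E\tr G^2\le(\E\tr G\cdot\E\tr G^3)^{1/2}\le2t^{3/2}$.
\end{proof}

The second lemma supplies the hard instance.

\begin{lemma}\label{lem:gaussian}
Let $d\ge64$, and let $X$ be a standard Gaussian vector in a space $\mathcal E$ of
Hermitian $d\times d$ matrices with $\dim\mathcal E\ge d^2/2$. With probability at least
$1/2$,
\begin{equation}\label{eq:good}
  \|X\|_2\le2d\qquad\text{and}\qquad\|X\|_1\ge d^{3/2}/32.
\end{equation}
\end{lemma}

\begin{proof}
The variable $\|X\|_2^2$ has mean in $[d^2/2,d^2]$ and variance at most $2d^2$. So
$d/2\le\|X\|_2\le2d$ except with probability at most $32/d^2$.

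Let $X^\perp$ be an independent standard Gaussian in the orthogonal complement of
$\mathcal E$ among all Hermitian matrices. Then $X+X^\perp$ is a GUE matrix with entries
of variance one. Jensen's inequality and Wick's formula give
\[
  \E\|X\|_4^4\le\E\|X+X^\perp\|_4^4=2d^3+d.
\]
So $\|X\|_4^4\le16d^3$ except with probability at most $3/16$. When both events hold,
H\"older's inequality gives $\|X\|_1\ge\|X\|_2^3/\|X\|_4^2\ge d^{3/2}/32$.
\end{proof}

\subsection{Bounding the likelihood ratios}

Let $A$ be traceless and Hermitian, and expand
\[
  (I+A)^{\otimes t_i}=\sum_{U\subseteq[t_i]}\ \prod_{k\in U}A_k
\]
in \eqref{eq:ratio}. The singletons contribute $L_i(A)=\tr(G(\omega_i)A)$ to
$\delta_i(A)$. Let $H_i(A)$ be the contribution of the sets with $|U|\ge2$. Collecting
the $n$ blocks, we regard
\[
  \delta(A)=L(A)+H(A)
\]
as a vector in the real Hilbert space $\bigoplus_i\mathrm L^2(q_i)$. The map $L$ is
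linear.

\begin{lemma}\label{lem:split}
Let $a=\|A\|_2^2/d$. If $ta\le1$, then $\|H(A)\|^2\le Nta^2$. Moreover, there is a space
$\mathcal E$ of traceless Hermitian matrices with $\dim\mathcal E\ge d^2/2$ such that
\[
  \|L(A)\|^2\le\frac{8N}\kappa\|A\|_2^2\qquad\text{for all }A\in\mathcal E.
\]
\end{lemma}

\begin{proof}
Every Hermitian $M$ on $t_i$ registers satisfies
\[
  \E\bigl[\tr(\omega_iM)^2\bigr]\le\E\tr(\omega_iM^2)=d^{-t_i}\tr M^2.
\]
Since $\tr A=0$, the products $\prod_{k\in U}A_k$ are orthogonal for the inner product
$d^{-t_i}\tr(MM')$, with squared norms $a^{|U|}$. Hence $\E[L_i(A)^2]\le t_ia$ and, when
$ta\le1$,
\[
  \E[H_i(A)^2]\le\sum_{j\ge2}\binom{t_i}ja^j\le(t_ia)^2.
\]
Summing over $i$ proves the bound on $H$, and also gives $\|L(A)\|^2\le N\|A\|_2^2/d$.

If $t\ge d^2$, then $\kappa=d$, and we take $\mathcal E$ to be all traceless Hermitian
matrices. If $t<d^2$, Lemma~\ref{lem:fisher} applied to each block gives
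\[
  \tr(L^*L)\le\sum_i\E\|G(\omega_i)\|_2^2\le2\sum_it_i^{3/2}\le2N\sqrt t
  =\frac{2Nd^2}\kappa.
\]
So at most $d^2/4$ of the $d^2-1$ eigenvalues of $L^*L$ exceed $8N/\kappa$. We take
$\mathcal E$ to be the span of the remaining eigenvectors.
\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\gamma=N\eps^2/\kappa$. We must show that $\gamma=\Omega(1)$.

Take $\mathcal E$ from Lemma~\ref{lem:split}, and let $X$ be a standard Gaussian in
$\mathcal E$ conditioned on \eqref{eq:good}. Set $A=sX$ with $s=32\eps/\sqrt d$. Then
\[
  \|A\|_1\ge\eps d,\qquad a=\frac{\|A\|_2^2}d\le(64\eps)^2\le\frac1{dt}.
\]
In particular $ta\le1$ and $\|A\|_\infty^2\le da\le1$. Thus $\rho_X=(I+A)/d$ is a state,
and $\|\rho_X-I/d\|_1\ge\eps$.

Let $\Lambda$ be the restriction of $sL$ to $\mathcal E$. Since $\kappa\le d^2$, we have
$\kappa t\eps^2\le1/d$. Lemma~\ref{lem:split} now gives
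\begin{equation}\label{eq:sizes}
  \|\Lambda\|_\infty^2=\bigo(\gamma/d),\qquad
  \|\Lambda X\|^2=\bigo(\gamma d),\qquad
  \|H(sX)\|^2=\bigo(Nt\eps^4)=\bigo(\gamma/d).
\end{equation}
If $X'$ is an independent copy of $X$, it follows by Cauchy--Schwarz that
\[
  \langle\delta(sX),\delta(sX')\rangle\le\langle\Lambda X,\Lambda X'\rangle+\bigo(\gamma).
\]

Let $Q=\bigotimes_iq_i$. When the input is the random state $\rho_X$, the list of all
outcomes has likelihood ratio $f=\E_X\prod_i(1+\delta_i(sX))$ with respect to $Q$. The
blocks are independent under $Q$, so
\[
  \E_Qf^2=\E_{X,X'}\prod_i\bigl(1+\langle\delta_i(sX),\delta_i(sX')\rangle\bigr)
  \le e^{\bigo(\gamma)}\,\E_{X,X'}\,e^{\langle X,\Lambda^*\Lambda X'\rangle}.
\]
Here we applied $1+x\le e^x$ to each factor. This is valid because each factor is an
inner product of likelihood ratios, and hence nonnegative. By Lemma~\ref{lem:gaussian},
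removing the conditioning on $X$ costs a factor of at most $2$. Integrating over the
unconditioned Gaussian, and using $\|X'\|_2\le2d$ with \eqref{eq:sizes}, we get
\[
  \E_Qf^2\le2e^{\bigo(\gamma)}\,\E_{X'}\,e^{\|\Lambda^*\Lambda X'\|_2^2/2}
  \le2e^{\bigo(\gamma+\gamma^2)}.
\]

Finally, let $\phi\in[0,1]$ be the probability that the tester rejects, given the
outcomes. Correctness gives $\E_Q\phi\le.01$ and $\E_Q[\phi f]\ge.99$. By
Cauchy--Schwarz, $\E_Qf^2\ge(.99)^2/.01>98$. Comparing the two bounds on $\E_Qf^2$ shows
that $\gamma=\Omega(1)$.
\end{proof}

\end{document}
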